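# Towards Sharper Error Bounds for Self-Consuming Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies diffusion models that are repeatedly retrained on mixtures of real data and samples from their predecessors. For one-hidden-layer score networks, Fu et al. (2024) bounded the total variation (TV) error at generation $i$ by $\widetilde O(Ln^{-1/4})$. Here $n$ is the sample size per generation, and $L\le i+1$ depends on the mixture weights. Working on the $d$-dimensional torus with norm-constrained gradient flow, we prove the bound $O(\sqrt L\,n^{-(d+5)/(4d+10)})$. The exponent of $n$ is minimax optimal, and regularity is assumed only for the real distribution. For fully synthetic training, the sufficient sample size falls from $i^4$ to $i^{2-5/(d+5)}$. We then show that a rounding step before training removes the factor $L$ for all mixture weights. Logarithmic sample growth then suffices, and we show that it is necessary.

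## 1. Introduction

Generated content now enters the datasets on which later generative models are trained. Each model inherits the errors of its predecessors and adds its own, which can end in model collapse (Shumailov et al., 2024; Alemohammad et al., 2024). The quantitative question is how fast these errors accumulate.

Fu et al. (2024) gave a finite-sample answer for diffusion models under arbitrary mixtures of past generations. They bound the distance from each model to its own training distribution and add these distances by the triangle inequality. This treats all errors as if they pointed in the same direction. Even with a parametric rate in each generation, it would require $n\gtrsim i^2$ samples in the fully synthetic cycle. Their argument also assumes regularity of every training distribution, although these distributions are produced by the loop itself.

We instead compare each model directly with the real distribution. Our contributions are as follows.

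1. We show that, near the real distribution, one round of score matching increases the Kullback–Leibler (KL) divergence to it by at most a centered fluctuation and a *squared* estimation error. The training distribution need not be smooth.

2. We deduce that TV errors add in quadrature in the general data cycle, with the minimax rate in each generation (Theorem 4.1).

3. We show that rounding the empirical Fourier coefficients before training makes the error independent of the mixture weights and only logarithmic in the number of generations (Theorem 5.1). Logarithmic sample growth cannot be avoided (Proposition 5.2).

## 2. Related Work

Much of the theory of recursive training is parametric. It covers stability with enough real data (Bertrand et al., 2024), accumulating data (Dey & Donoho, 2024; Barzilai & Shamir, 2025), growing sample sizes (Xu et al., 2025), and Gaussian estimation with a vanishing real fraction (Turgeman & Tirer, 2026).

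For diffusion models, the closest works are Fu et al. (2024) and Khelifa et al. (2026a). The latter relate the accumulated $\chi^2$ divergence, up to a bias term, to a discounted sum of squared score errors. They take those errors as given and require a positive real fraction. Khelifa et al. (2026b) characterize the limit caused by truncating the sampler. Wang et al. (2026) obtain rates for accumulating real and synthetic data from an assumed rate for the base learner. Our bounds derive the errors from the training dynamics and remain informative when no real data is added.

Near-minimax rates for a single generation go back to Oko et al. (2023); see Liu et al. (2026) for shallow networks. Our main concern is the propagation of error between generations.

Several earlier ideas enter the proofs. Our one-step inequality is modeled on the Pythagorean inequality for log-convex families (Csiszár & Matúš, 2003), a structure that our model class does not provide. To compensate, we use a continuous-time form of the performance difference lemma (Kakade & Langford, 2002). Backward Kolmogorov equations were used to analyze score errors by Mimikos-Stamatopoulos et al. (2024). Rounding empirical averages is a standard tool in replicable learning (Impagliazzo et al., 2022). Logarithmic growth appears for relay chains (Niesen et al., 2007) and for iterated Bayesian learning over finitely many hypotheses (Chazelle & Wang, 2017).

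## 3. Background

### 3.1 Self-Consuming Loops and Data Cycles

Data lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. We write $TV(p,q)=\frac12\int|p-q|$.

The real density is $p_0$. Generation $k\ge0$ draws $n_k$ independent samples from
$$p_k=\alpha_kp_0+\sum_{j=1}^k\beta_k^jp_{\theta_j}$$
and trains a new model $p_{\theta_{k+1}}$ from scratch. The weights are deterministic, nonnegative, and sum to one. As in Fu et al. (2024), define
$$A_{j,j}=1,\qquad A_{j,k}=\sum_{l=k+1}^j\beta_l^{k+1}A_{j,l}\quad(0\le k<j).$$

Arbitrary weights give the **general data cycle**. The **full synthetic cycle** has $p_k=p_{\theta_k}$ for $k\ge1$. The **balanced cycle** gives each component weight $1/(k+1)$.

### 3.2 The Diffusion Model

**Forward and reverse processes.** For $0\le t<1$, put
$$\chi(t)=(1-t)^2,\qquad a(t)=t/\chi(t),\qquad \Lambda(t)=\int_0^ta(y)\,dy.$$
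The forward process $dX_t=\sqrt{2a(t)}\,dW_t$ sends a density $p$ to $P_tp=e^{\Lambda(t)\Delta}p$. Since $\Lambda(t)\to\infty$ as $t\to1$, the prior is uniform.

We write scores as $s=\chi f$, and set $f_p=\chi^{-1}\nabla\log P_tp$. Fix $T<1$. A field $f$ generates the law $q_f$ of $Y_0$, where
$$dY_t=-2tf(t,Y_t)\,dt+\sqrt{2a(t)}\,d\bar W_t$$
runs backward from a uniform $Y_T$.

**Score networks.** Embed the input in the unit sphere by
$$z(t,x)=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d,\cos t,\sin t,1)/\sqrt{d+2}.$$
Let $\phi_\omega=\max(\omega\cdot z,0)$, with $\omega$ uniform on $S^{2d+2}$. The network is the random feature model
$$f_\theta=m^{-1/2}\sum_{j=1}^m\theta^{(j)}\phi_{\omega_j},\qquad\theta^{(j)}\in\mathbb R^d.$$
Its infinite-width reproducing kernel Hilbert space $\mathcal H$ has norm
$$\|f\|_{\mathcal H}^2=\inf\{\mathbb E|v(\omega)|^2:f=\mathbb E[v(\omega)\phi_\omega]\}.$$
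Write $\mathcal N(R)=\{f_\theta:|\theta|\le R\}$ and $\mathcal B(R)=\{f:\|f\|_{\mathcal H}\le R\}$.

**Loss objective.** We use denoising score matching with the likelihood weight $a(t)$. After integrating by parts at each $t$ and dropping the term independent of $f$, the loss of a data point is
$$\ell_f(x)=\int_0^Tt\,P_t\big(\chi|f|^2+2\nabla\!\cdot f\big)(x)\,dt.$$

**Training.** Generation $k$ uses width $m_k$. It runs gradient flow on the empirical loss for time $\tau_k$, starting at zero and projected onto $\{|\theta|\le R\}$. If $\hat f$ is the resulting network, then $p_{\theta_{k+1}}=q_{\hat f}$.

**Assumption 3.1.** The density $p_0$ is positive and $C^1$, and $f_0:=f_{p_0}$ satisfies $\|f_0\|_{\mathcal H}\le R/4$.

By Lemma A.5, this holds for some $R$ exactly when $p_0$ is positive and belongs to the Sobolev space $H^{(d+5)/2}(\mathbb T^d)$. Unless stated otherwise, $C$ and $\lesssim$ involve constants depending only on $d$ and $R$. In particular, they do not depend on $T$.

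## 4. Theoretical Results for Score Matching within Self-Consuming Loops

Fix a final generation $i$ and $\delta\in(0,1)$. Set
$$\gamma=\frac{d+5}{2d+5}>\frac12,\qquad u=\log\frac{3(i+1)}\delta .$$

### 4.1 General Data Cycle: Errors Add in Quadrature

**Theorem 4.1.** *Let Assumption 3.1 hold, and define*
$$\epsilon_k^2=n_k^{-\gamma}+\frac u{n_k}+\frac{u+\log m_k}{m_k}+\frac1{\tau_k}+e^{-\Lambda(T)},\qquad E_j=\sum_{k=0}^jA_{j,k}\,\epsilon_k^2 .$$
*There is $c_0=c_0(d,R)>0$ such that, if $\max_{j\le i}E_j\le c_0$, then with probability at least $1-\delta$,*
$$2\,TV(p_{\theta_{j+1}},p_0)^2\le KL(p_{\theta_{j+1}}\|p_0)\lesssim E_j\qquad\text{for all }j\le i.$$

**Proof sketch of Theorem 4.1.** Let $p$ be the current training density. Score matching approximately projects $f_p$ onto a convex set, so it moves no farther from $f_0$ in the norm weighted by the forward process of $p$. However, $KL(q_{\hat f}\|p_0)$ is controlled by a norm weighted by the *learned* reverse process. Comparing these norms crudely loses a factor in every generation.

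We express their difference through an inner product of the residual $\hat f-f_p$ with a corrector $w_{\hat f}$, obtained from a backward Kolmogorov equation. Parabolic smoothing shows that $f_0-w_{\hat f}$ is close to a feasible network. Testing the first-order optimality condition against that network gives
$$KL(q_{\hat f}\|p_0)\le KL(p\|p_0)+\text{centered term}+C\epsilon^2 .$$
The leading coefficient is exactly one. Convexity of KL and a martingale inequality finish the proof, which is given in Appendix B.

**Remark 4.2. Comparison with Earlier Bounds.** Apart from logarithms, dimension factors and the prior term, Theorem 4.1 of Fu et al. (2024) gives $\sum_kA_{i,k}n_k^{-1/4}$. With their tuning $m_k\asymp n_k$ and $\tau_k\asymp\sqrt{n_k}$, our bound is $(\sum_kA_{i,k}n_k^{-1/2})^{1/2}$. Longer training improves $n_k^{-1/2}$ to $n_k^{-\gamma}$.

The square root cannot follow from one-generation accuracy alone. A learner that shifts its input distribution by $\epsilon$ in a fixed direction accumulates error linearly.

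**Remark 4.3. Scope.** Fu et al. state their theorem on $\mathbb R^d$ and assume that every $p_k$ has compact support. A nondegenerate reverse SDE on $\mathbb R^d$ has full support, so we obtain compactness from the state space instead. We also fix a noise schedule, input embedding and output factor $\chi$. They assume bounded parameters, whereas we enforce the bound; our flow is ordinary gradient flow whenever the latter stays in the ball.

We do not prove a Euclidean version, and our constants are not explicit in $d$ and $R$. As in their work, training and sampling are in continuous time.

### 4.2 Specific Data Cycles: Subquadratic Sample Growth

**Corollary 4.4.** *Let Assumption 3.1 hold. Take $n_k=m_k=n$, $\tau_k\ge n^\gamma$ and $\Lambda(T)\ge\log n$, and suppose $u\le n^{1-\gamma}$. Put $L=\max_{j\le i}\sum_{k\le j}A_{j,k}$. With probability at least $1-\delta$,*
$$\max_{j\le i}TV(p_{\theta_{j+1}},p_0)\lesssim\sqrt L\;n^{-\frac{d+5}{4d+10}}.$$

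For $i\ge2$ this gives the following comparison. The middle column evaluates Theorem 4.1 of Fu et al., without its confidence factor and prior term.

| Data cycle | Fu et al. (2024) | Corollary 4.4 |
|---|---|---|
| Full synthetic | $i\,n^{-1/4}$ | $\sqrt i\,n^{-\gamma/2}$ |
| Real fraction at least $\alpha$ | $\alpha^{-1}n^{-1/4}$ | $\alpha^{-1/2}n^{-\gamma/2}$ |
| Balanced | $(\log i)\,n^{-1/4}$ | $\sqrt{\log i}\,n^{-\gamma/2}$ |

**Remark 4.5. Sample Size and Real Data Requirements.** For fixed accuracy and confidence, the full synthetic cycle needs only $n\asymp i^{2-5/(d+5)}$ samples per generation, in place of $i^4$. With real data in every generation, the bound vanishes once $\alpha\gg n^{-\gamma}$, in place of $\alpha\gg n^{-1/4}$.

**Remark 4.6. Optimality in the Sample Size.** Put $b=(d+5)/2$. By Lemma A.5, Assumption 3.1 admits an $H^b$ ball around the uniform density. The classical minimax TV rate on such a ball is $n^{-b/(2b+d)}=n^{-\gamma/2}$ (see Yang & Barron, 1999). The exponent in Corollary 4.4 is therefore optimal already at $j=0$. We do not claim that $\sqrt L$ is optimal for this learner.

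## 5. Theoretical Results for Rounded Training within Self-Consuming Loops

We now modify the learner. It first forms a rounded series estimate and then fits the same network to that estimate. It needs no earlier model, no knowledge of the mixture weights, and no labels identifying real samples.

Given $n\le\min_kn_k$ and a constant $C_1\ge1$, set
$$\eta=C_1\sqrt{(u+\log n)/n},\qquad K=\lfloor\eta^{-2/(2d+5)}\rfloor .$$
Let $\Phi$ consist of $\cos(\mathbf k\cdot x)$ and $\sin(\mathbf k\cdot x)$ for $\mathbf k\in\mathbb Z^d$ with $0<|\mathbf k|_\infty\le K$, taking one $\mathbf k$ from each pair $\pm\mathbf k$. Let $\hat\mu_\varphi$ be the current sample mean of $\varphi$, rounded to the nearest multiple of $\eta$. Define
$$\tilde p=1+2\sum_{\varphi\in\Phi}\hat\mu_\varphi\,\varphi,$$
and replace $\tilde p$ by $1$ if it is not positive. **Rounded training** runs projected gradient flow on $\int\ell_f\,\tilde p$, with radius $R'$.

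**Theorem 5.1.** *Let Assumption 3.1 hold. There are $R',C_1,\eta_0>0$, depending only on $d$ and $R$, with the following property. Suppose $n_k,m_k,\tau_k\ge n$, $\Lambda(T)\ge\log n$ and $\eta\le\eta_0$. For any mixture weights, rounded training satisfies, with probability at least $1-\delta$,*
$$\max_{j\le i}TV(p_{\theta_{j+1}},p_0)\lesssim\left(\frac{\log(3n(i+1)/\delta)}n\right)^{\frac{d+5}{4d+10}}.$$

**Proof sketch of Theorem 5.1.** The Fourier coefficients of $p_0$ lie in one cell of the rounding grid. The cell is convex, so mixing preserves it. Sampling and training together move each coefficient by less than half a grid step, and rounding returns it to the cell. See Appendix D.

**Proposition 5.2.** *Consider the full synthetic cycle with $n_k=n$ and $i\ge1$. Allow any learners that use only the current sample and data-independent randomness, and whose output densities are at least $\kappa_0\in(0,1)$. Suppose that, for each of two real distributions at TV distance greater than $2\varepsilon$, the final model is $\varepsilon$-accurate with probability at least $3/4$. Then*
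$$n\ge\frac{\log i}{\log(1/\kappa_0)}.$$

**Remark 5.3. Optimal Growth in the Number of Generations.** Networks of norm at most $R'$ generate densities bounded below by $e^{-R'}$ (Lemma A.3). For this model class, at fixed small accuracy and fixed $\delta\le1/4$, the optimal sample size in the full synthetic cycle is therefore $\Theta(\log i)$.

## 6. Conclusion

We showed that the errors of norm-constrained score matching add in quadrature across a self-consuming loop on the torus. This yields subquadratic sample growth under an assumption on the real distribution alone. A rounding step reduces the growth to logarithmic, which is optimal. Extensions to $\mathbb R^d$ and to discretized samplers remain open, as does the exact dependence on $i$ without rounding.

## References

- Alemohammad, S., et al. Self-consuming generative models go MAD. ICLR, 2024.
- Bach, F. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
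- Barzilai, D., Shamir, O. When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046, 2025.
- Bertrand, Q., et al. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.
- Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.
- Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
- Chazelle, B., Wang, C. Self-sustaining iterated learning. ITCS, 2017.
- Csiszár, I., Matúš, F. Information projections revisited. IEEE Trans. Inf. Theory, 2003.
- Cwikel, M. Real and complex interpolation and extrapolation of compact operators. Duke Math. J., 1992.
- Dey, A., Donoho, D. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.
- Freedman, D. On tail probabilities for martingales. Ann. Probab., 1975.
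- Fu, S., Zhang, S., Wang, Y., Tian, X., Tao, D. Towards theoretical understandings of self-consuming generative models. ICML, 2024.
- Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J. Reproducibility in learning. STOC, 2022.
- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Khelifa, N. B., Turner, R. E., Venkataramanan, R. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601, 2026a.
- Khelifa, N. B., Turner, R. E., Venkataramanan, R. Recursively trained diffusion models: Limiting collapse distribution and spectral characterization. arXiv:2606.13796, 2026b.
- Liu, F., Yang, Y., Zhu, W. Diffusion score estimation with shallow neural networks: Regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.
- Mimikos-Stamatopoulos, N., Zhang, B., Katsoulakis, M. Score-based generative models are provably robust: An uncertainty quantification perspective. NeurIPS, 2024.
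- Niesen, U., Fragouli, C., Tuninetti, D. On the capacity of line networks. IEEE Trans. Inf. Theory, 2007.
- Oko, K., Akiyama, S., Suzuki, T. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- Rudi, A., Rosasco, L. Generalization properties of learning with random features. NeurIPS, 2017.
- Shumailov, I., et al. AI models collapse when trained on recursively generated data. Nature, 2024.
- Turgeman, R., Tirer, T. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.
- Wang, K., Niu, H., Li, D. Can generative artificial intelligence survive data contamination? arXiv:2602.16065, 2026.
- Xu, S., He, H., Cheng, G. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.
- Yang, Y., Barron, A. Information-theoretic determination of minimax rates of convergence. Ann. Statist., 1999.

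## Appendix A. Auxiliary Lemmas

Let $\Omega=(0,1)\times\mathbb T^d$, $r=(d+4)/2$ and $b=r+1/2$. Since $r>(d+1)/2+1$, the space $H^r(\Omega)$ is an algebra and embeds compactly in $C^1(\bar\Omega)$. The operators $\nabla$ and $\Delta$ act in $x$. Define
$$\langle f,h\rangle_p=\int_0^Tt\chi(t)\int f\cdot h\;P_tp\,dx\,dt .$$
Write $\|\cdot\|_p$ for the associated norm, and $\|\cdot\|$ when $p\equiv1$. Thus $\|f\|\le\|f\|_{L^2(\Omega)}$.

For a single generation we drop the index $k$. The hypotheses of both theorems let us assume that $\Lambda(T)\ge1$ and that $(u+\log m)/m$ is small.

**Lemma A.1.** *$\mathcal H=H^r(\Omega;\mathbb R^d)$, with equivalent norms.*

*Proof.* On $S^N$, the operator $v\mapsto\mathbb E[v(\omega)\max(\omega\cdot z,0)]$ is diagonal in spherical harmonics. Its multiplier vanishes exactly in odd degrees $l\ge3$, and has magnitude $\asymp l^{-(N+3)/2}$ in even degrees $l\ge2$ (Bach, 2017, Appendix D). Its range therefore consists of the even functions in $H^{(N+3)/2}(S^N)$ plus the linear functions.

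Take $N=2d+2$. The map $z$ embeds $\mathbb T^{d+1}$ in an open hemisphere, with codimension $d+1$. By the trace theorem, restriction maps $H^{(N+3)/2}(S^N)$ boundedly onto $H^r(\mathbb T^{d+1})$, with a bounded right inverse. An extension can be made even by cutting it off inside the hemisphere and reflecting. Restricting to $0<t<1$ completes the proof. ∎

**Lemma A.2.** *Let $\lambda=C(u+\log m)/m$, with $C$ large enough. With probability at least $1-e^{-u}$, the following holds for all $S>0$. Every element of $\mathcal N(S)$ is within $S\sqrt\lambda$ of $\mathcal B(2S)$ in $L^2(\Omega)$, and every element of $\mathcal B(S)$ is within $S\sqrt\lambda$ of $\mathcal N(2S)$.*

We call such features *good*.

*Proof.* Let $\Sigma=\mathbb E[\phi_\omega\otimes\phi_\omega]$ on $L^2(\Omega)$, and let $\Sigma_m$ be its empirical version. Since $|\phi_\omega|\le1$, the operator Bernstein inequality (Rudi & Rosasco, 2017, Proposition 6) gives
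$$\|(\Sigma+\lambda)^{-1/2}(\Sigma_m-\Sigma)(\Sigma+\lambda)^{-1/2}\|_{\rm op}\le\tfrac12$$
with probability at least $1-e^{-u}$, provided $\lambda\le\|\Sigma\|_{\rm op}$ and $m\lambda\ge C'(u+\log(1/\lambda))$ for an absolute constant $C'$. Our $\lambda$ satisfies both conditions. Hence $\Sigma_m\preceq2\Sigma+\lambda$ and $\Sigma\preceq2\Sigma_m+\lambda$.

The compact convex sets $\mathcal N(S)$ and $\mathcal B(S)$ have support functions $g\mapsto S\|\Sigma_m^{1/2}g\|_{L^2}$ and $g\mapsto S\|\Sigma^{1/2}g\|_{L^2}$, with the operators acting componentwise. Comparing support functions proves both claims. ∎

**Lemma A.3.** *For $f\in\mathcal N(R)$, every marginal density of the reverse process lies in $[e^{-R},e^R]$, and*
$$KL(q_f\|p_0)\le\mathbb E\int_0^Tt\chi\,|f-f_0|^2(t,Y_t)\,dt+Ce^{-\Lambda(T)}.\tag{1}$$

*Proof.* We have $|\phi_\omega|\le1$ and $|\nabla\phi_\omega|\le1$. Thus $f$ is Lipschitz, $|f|\le R$ and $|\nabla\!\cdot f|\le R$. For a fixed noise path, Liouville's formula places the Jacobian determinant of $Y_T\mapsto Y_t$ in $[e^{-R},e^R]$. Averaging over the noise gives the density bounds.

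For any density $p$, Fourier expansion gives
$$\|P_Tp-1\|_\infty\le\sum_{\mathbf k\ne0}e^{-|\mathbf k|^2\Lambda(T)}\le Ce^{-\Lambda(T)}.\tag{2}$$
Also $|\nabla\log p_0|=|f_0(0,\cdot)|\le R/4$, so $C^{-1}\le p_0\le C$. Hence $KL(1\|P_Tp_0)\le Ce^{-\Lambda(T)}$.

The exact reversal for $p_0$ starts from $P_Tp_0$ and has drift $-2tf_0$. Both drifts are bounded, so Girsanov's theorem and data processing give (1). ∎

Fix $C_0=C_0(d,R)$ so that the convex set of densities $\mathcal P=\{p:C_0^{-1}\le p\le C_0\}$ contains $p_0$ and all $q_f$ with $f\in\mathcal N(R)$. It then contains every $p_k$ in Theorem 4.1. For $p\in\mathcal P$, the norms $\|\cdot\|_p$ and $\|\cdot\|$ are uniformly equivalent.

For $\kappa\ge1$ and an integer $j\ge0$, put $\|v\|_{j,\kappa}=\sum_{l\le j}\kappa^{j-l}\|v^{(l)}\|_{L^2(0,1)}$.

**Lemma A.4.** *If $g\in H^j(0,1)$ and $(\chi v)'+\kappa^2tv=\kappa^2tg$ on $[0,1)$, then*
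$$\|v\|_{j,\kappa}\le C_j\big(\|g\|_{j,\kappa}+\kappa^{j-1/2}|v(0)|\big).$$

*Proof.* Constants here depend only on $j$. Write $v_l=v^{(l)}$ and $g_l=g^{(l)}$, with $v_{-1}=g_{-1}=0$. Differentiating $l\le j$ times gives
$$\chi v_l'+\big(\kappa^2t-2(l+1)(1-t)\big)v_l=\kappa^2tg_l+l\kappa^2(g_{l-1}-v_{l-1})-l(l+1)v_{l-1}.\tag{3}$$
Put $\mu_l=(\kappa^2t-2(l+1)(1-t))/\chi$ and $\rho=(\kappa+\kappa^2t)/(4\chi)$. Then
$$\rho-\mu_l\le\frac{[\kappa/4-\kappa^2t/2]_++[2(l+1)(1-t)-t/4]_+}{\chi}.$$
The first bracket vanishes for $t\ge1/(2\kappa)$, and the second vanishes near $t=1$. The right side therefore has integral at most $C$, and
$$Q_l(t,y):=e^{-\int_y^t\mu_l}\le Ce^{-\int_y^t\rho}\qquad(y\le t).\tag{4}$$

The right side of (3), divided by $\chi$, is at most $C\rho\,(|g_l|+\kappa|g_{l-1}|+\kappa|v_{l-1}|)$ in absolute value. The kernel $\mathbf 1_{y<t}\,\rho(y)e^{-\int_y^t\rho}$ has integral at most one in $y$. The same holds in $t$, because $\rho$ is increasing. Variation of constants, Schur's test and $Q_l(t,0)\le Ce^{-\kappa t/4}$ now give
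$$\|v_l\|_{L^2}\le C\big(\|g_l\|_{L^2}+\kappa\|g_{l-1}\|_{L^2}+\kappa\|v_{l-1}\|_{L^2}+\kappa^{-1/2}|v_l(0)|\big).\tag{5}$$

Evaluating (3) at $t=0$ and using induction,
$$\kappa^{-l}|v_l(0)|\le C\Big(|v(0)|+\sum_{l'\le l-2}\kappa^{-l'}|g_{l'}(0)|\Big)\le C\big(|v(0)|+\kappa^{1/2-j}\|g\|_{j,\kappa}\big).$$
The last step uses $|h(0)|^2\le C(\kappa\|h\|_{L^2}^2+\kappa^{-1}\|h'\|_{L^2}^2)$. Multiply (5) by $\kappa^{j-l}$ and use induction on $l$. ∎

Define
$$(\mathcal Kg)(t)=\frac1{\chi(t)}\nabla\int_0^te^{(\Lambda(t)-\Lambda(y))\Delta}\,y\chi(y)\,g(y)\,dy .$$

**Lemma A.5.**

*(i) The operator $\mathcal K:H^r(\Omega)\to H^r(\Omega;\mathbb R^d)$ is compact.*

*(ii) If a density satisfies $p\ge1/B$ and $\|p\|_{H^b}\le B$, then $\|f_p\|_{\mathcal H}\le C(d,B)\|p-1\|_{H^b}$. Conversely, Assumption 3.1 implies $\|p_0\|_{H^b}\le C$.*

*Proof.* In terms of spatial Fourier coefficients, $\|g\|_{H^j(\Omega)}^2\asymp\sum_{\mathbf k}\|g_{\mathbf k}\|_{j,\max(1,|\mathbf k|)}^2$.

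(i) The zero mode of $\mathcal Kg$ vanishes. For $\kappa=|\mathbf k|\ge1$, we have $(\mathcal Kg)_{\mathbf k}=\mathrm i\mathbf kv$, where $v(0)=0$ and $(\chi v)'+\kappa^2tv=t\chi g_{\mathbf k}$. Lemma A.4 gives
$$\|(\mathcal Kg)_{\mathbf k}\|_{j,\kappa}\le C_j\kappa^{-1}\|g_{\mathbf k}\|_{j,\kappa}.$$
Thus $\mathcal K$ is bounded on every $H^j$, and on $L^2$ it is a norm limit of its truncations to finitely many modes. Each mode operator has kernel $\mathrm i\mathbf k\,yQ_0(t,y)\mathbf 1_{y<t}$, which is bounded by (4), so it is Hilbert–Schmidt. Hence $\mathcal K$ is compact on $L^2$.

An operator that is compact at one endpoint and bounded at the other is compact on the intermediate real interpolation spaces (Cwikel, 1992). Apply this to $H^r=(L^2,H^j)_{r/j,2}$ with $j>r$.

(ii) The function $\chi^{-1}e^{-\kappa^2\Lambda}$ solves the equation of Lemma A.4 with $g=0$. Hence $p\mapsto\chi^{-1}(P_tp-\int p)$ is bounded from $H^{j-1/2}(\mathbb T^d)$ to $H^j(\Omega)$. By interpolation, it is bounded from $H^b$ to $H^{r+1}$. Therefore $\|\chi^{-1}\nabla P_tp\|_{H^r}\le C\|p-1\|_{H^b}$.

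Since $P_tp\ge1/B$, the Sobolev composition estimate bounds $1/P_tp$ in $H^r$. The algebra property and Lemma A.1 give the claim. Conversely, the trace theorem bounds $\nabla\log p_0=f_0(0,\cdot)$ in $H^{b-1}$, so $\log p_0$ and $p_0$ are bounded in $H^b$. ∎

For the sampling error, define
$$\mathcal Sg=\int_0^Tt\,P_tg(t,\cdot)\,dt,\qquad G[f,h]=\mathcal S(\chi f\cdot h+\nabla\!\cdot h).$$
The derivative of $\ell_f$ in the direction $h$ is $2G[f,h]$. Integration by parts gives
$$\int G[f,h]\,p=\langle f-f_p,h\rangle_p.\tag{6}$$
For $f,f',h,h'\in\mathcal N(2R)$ we also have
$$\|G[f,h]\|_\infty\le C,\qquad\|G[f,h]-G[f',h']\|_{L^2}\le C(\|f-f'\|+\|h-h'\|).\tag{7}$$
The product term in (7) is handled by $L^2$ contractivity of $P_t$. For the divergence term, Cauchy–Schwarz in each mode gives
$$|(\mathcal S\nabla\!\cdot h)_{\mathbf k}|^2\le\kappa^2\int_0^Tae^{-2\kappa^2\Lambda}dt\int_0^Tt\chi|h_{\mathbf k}|^2dt\le\frac12\int_0^Tt\chi|h_{\mathbf k}|^2dt.$$

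For a sample $x_1,\dots,x_n$ from $p$, write $\nu F=\frac1n\sum_lF(x_l)-\int Fp$.

**Lemma A.6.** *Fix any features and $p\in\mathcal P$, and let $\epsilon^2\ge n^{-\gamma}+u/n$. With probability at least $1-e^{-u}$, every $F=G[f,h]-G[f',h']$ with $f,f',h,h'\in\mathcal N(2R)$ satisfies*
$$|\nu F|\le C\epsilon\,(\|F\|_{L^2}+\epsilon).$$

*Proof.* Write $\phi_j=\phi_{\omega_j}$. Let $\Psi$ be the vector of all the functions $m^{-1}\mathcal S(\chi\phi_j\phi_l)$ and $m^{-1/2}\mathcal S\nabla\phi_j$. Then $|\Psi|\le1$, and each $F$ belongs to $\mathcal F=\{v\cdot\Psi:|v|\le C\}$.

Let $\Pi_K$ project onto the frequencies $|\mathbf k|_\infty\le K$, and put $\Pi_K^\perp=I-\Pi_K$. Since $t\le a(t)$,
$$\|\Pi_K^\perp\mathcal Sg\|_{L^2}\le K^{-2}\sup_t\|\Pi_K^\perp g(t)\|_{L^2}.$$
The products $\phi_j\phi_l$ are Lipschitz, so $\|\Pi_K^\perp(\phi_j\phi_l)(t)\|_{L^2}\le2/K$.

Next let $g=\nabla\phi_j(t,\cdot)=\mathbf 1\{\omega_j\cdot z>0\}\nabla(\omega_j\cdot z)$. On each coordinate circle, the set $\{\omega_j\cdot z>0\}$ is an arc. Hence, for each coordinate $l$,
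$$\sum_{\mathbf k}|g_{\mathbf k}|^2|e^{\mathrm i\mathbf k_ly}-1|^2=\|g(\cdot+ye_l)-g\|_{L^2}^2\le C|y|.$$
The average of $|e^{\mathrm i\mathbf k_ly}-1|^2$ over $y\in[0,2/K]$ is at least one when $|\mathbf k_l|>K$. Summing over $l$ gives $\|\Pi_K^\perp g\|_{L^2}^2\le C/K$. Altogether,
$$\int|\Pi_K^\perp\Psi|^2\le CK^{-5}.$$

Let $Z=\sup\{|\nu F|:F\in\mathcal F,\ \|F\|_{L^2}\le\epsilon\}$. Split $F$ into $\Pi_KF$ and $\Pi_K^\perp F$, and apply Cauchy–Schwarz to each part. With $K=\lceil n^{1/(2d+5)}\rceil$,
$$\mathbb EZ\le\epsilon\sqrt{(2K+1)^d/n}+C\sqrt{K^{-5}/n}\le C\epsilon^2.$$

For a class bounded by $M$ with variances at most $V$, Bousquet's (2002) inequality gives $Z\le2\mathbb EZ+\sqrt{2Vu/n}+CMu/n$ with probability at least $1-e^{-u}$. Here $M\le C$ and $V\le C\epsilon^2$, so $Z\le C\epsilon^2$. If $\|F\|_{L^2}>\epsilon$, apply this bound to $\epsilon F/\|F\|_{L^2}\in\mathcal F$. ∎

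## Appendix B. Proof of Theorem 4.1

For a Lipschitz field $f$ on $\bar\Omega$, let $U_f$ solve
$$\partial_tU=a\Delta U+2tf\cdot\nabla U+t\chi|f-f_0|^2,\qquad U(0,\cdot)=0,\tag{8}$$
on $[0,1)\times\mathbb T^d$. In the time variable $\Lambda$, this equation is uniformly parabolic with Hölder coefficients, so it has a unique classical solution. Define the **corrector** $w_f=\chi^{-1}\nabla U_f$. Note that $w_{f_0}=0$.

**Lemma B.1.** *For $p\in\mathcal P$ and $f\in\mathcal N(R)$, we have $\|f_p-f_0\|_p^2\le KL(p\|p_0)$ and*
$$KL(q_f\|p_0)\le KL(p\|p_0)-\|f-f_p\|_p^2+2\langle f-f_p,\;f-f_0+w_f\rangle_p+Ce^{-\Lambda(T)}.$$

*Proof.* For $t>0$, the relative de Bruijn identity reads
$$\frac d{dt}KL(P_tp\|P_tp_0)=-t\chi\int|f_p-f_0|^2P_tp .$$
Integrate over $[t_0,T]$, use data processing at $t_0$, and let $t_0\downarrow0$. This proves the first claim.

By the Feynman–Kac formula, $0\le U_f\le C$ and the expectation in (1) equals $\int U_f(T,x)\,dx$. By (2),
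$$KL(q_f\|p_0)\le\int U_f(T)\,P_Tp+Ce^{-\Lambda(T)}.$$
Use (8), $\partial_tP_tp=a\Delta P_tp$ and $a\nabla P_tp=tf_pP_tp$. Integration by parts gives
$$\frac d{dt}\int U_f\,P_tp=\int\big(2t(f-f_p)\cdot\nabla U_f+t\chi|f-f_0|^2\big)P_tp .$$
Hence $\int U_f(T)P_Tp=2\langle f-f_p,w_f\rangle_p+\|f-f_0\|_p^2$. Finally, substitute
$$\|f-f_0\|_p^2=\|f_p-f_0\|_p^2-\|f-f_p\|_p^2+2\langle f-f_p,f-f_0\rangle_p$$
and apply the first claim. ∎

**Lemma B.2.** *There is $c_1=c_1(d,R)>0$ such that the following hold for $\bar f\in\mathcal B(2R)$.*

*(i) $\|w_{\bar f}\|_{\mathcal H}\le C$.*

*(ii) If $\|\bar f-f_0\|\le c_1$ and $1-T\le c_1$, then $\|w_{\bar f}\|_{\mathcal H}\le R/4$.*

*(iii) If $f$ is Lipschitz and $|f|\le2R$, then $\|w_f-w_{\bar f}\|\le C\|f-\bar f\|$.*

*Proof.* (i) On $\mathcal H$, define $J_{\bar f}v=v-2\mathcal K(\bar f\cdot v)$. By Lemmas A.1 and A.5, this is a compact perturbation of the identity. If $J_{\bar f}v=0$, Duhamel's formula gives $\chi v=\nabla U$, where $\partial_tU=a\Delta U+2t\bar f\cdot\nabla U$ and $U(0)=0$. Uniqueness forces $v=0$. By the Fredholm alternative, $J_{\bar f}$ is invertible.

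The inverses are uniformly bounded. Otherwise there are $\bar f_l\in\mathcal B(2R)$ and unit vectors $v_l$ with $J_{\bar f_l}v_l\to0$. Along a subsequence, $\bar f_l\to\bar f$ and $v_l\to v$ both weakly in $H^r$ and uniformly. The products $\bar f_l\cdot v_l$ are bounded in $H^r$, so they converge weakly to $\bar f\cdot v$. Compactness of $\mathcal K$ then gives $v_l\to v$ in norm. Thus $v$ is a unit vector in the kernel of $J_{\bar f}$, a contradiction.

Let $w=J_{\bar f}^{-1}\mathcal K|\bar f-f_0|^2$. The Duhamel solution with source $t\chi(2\bar f\cdot w+|\bar f-f_0|^2)$ has gradient $\chi w$, and so it solves (8). Therefore $w=w_{\bar f}$, and
$$\|w_{\bar f}\|_{\mathcal H}\le C\big\|\mathcal K|\bar f-f_0|^2\big\|_{H^r}\le C.\tag{9}$$

(ii) Consider any sequences $\bar f_l\in\mathcal B(2R)$, $f_{0,l}\in\mathcal B(R/4)$ and $T_l\to1$ with $\|\bar f_l-f_{0,l}\|\to0$, the norm being taken over $[0,T_l]$. The functions $|\bar f_l-f_{0,l}|^2$ are bounded in $H^r$ and tend to zero in $L^1_{\rm loc}(\Omega)$. They therefore tend to zero weakly in $H^r$. By compactness and (9), the correctors tend to zero in $\mathcal H$. This proves (ii), with $c_1$ independent of $p_0$.

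(iii) The difference $V=U_f-U_{\bar f}$ satisfies $V(0)=0$ and
$$\partial_tV=a\Delta V+2tf\cdot\nabla V+t\chi g,\qquad g=(f-\bar f)\cdot(2w_{\bar f}+f+\bar f-2f_0).$$
By (i), $|g|\le C|f-\bar f|$. Multiply by $2V$, integrate in $x$, and use Young's inequality with $t^2/a=t\chi$. This gives
$$\frac d{dt}\|V\|_{L^2}^2+a\|\nabla V\|_{L^2}^2\le C\|V\|_{L^2}^2+t\chi\|g\|_{L^2}^2 .$$
Since $a|\nabla V|^2=t\chi|w_f-w_{\bar f}|^2$, Grönwall's inequality on $[0,T]$ proves (iii). ∎

**Proposition B.3 (One generation).** *There is $c_2=c_2(d,R)>0$ with the following property. Fix good features and $p\in\mathcal P$, and put $D=KL(p\|p_0)$. Let $\epsilon$ be as in Theorem 4.1, and suppose $D+\epsilon^2\le c_2$. There is a function $\xi$, not depending on the sample, with*
$$\|\xi\|_\infty\le C,\qquad\int\xi^2p\le C(D+\epsilon^2),$$
*such that, with probability at least $1-e^{-u}$,*
$$KL(q_{\hat f}\|p_0)\le D+\nu\xi+C\epsilon^2 .$$

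*Proof.* **Step 1: a comparison network.** Let $f^*$ minimize $\|f-f_p\|_p$ over $\mathcal N(R)$. By Lemma A.2, some element of $\mathcal N(R)$ is within $C\epsilon$ of $f_0$. The first claim of Lemma B.1 then gives
$$\|f^*-f_0\|\le C(\sqrt D+\epsilon).$$
Let $\bar f$ be the $L^2(\Omega)$ projection of $f^*$ onto $\mathcal B(2R)$. By Lemma A.2, $\|\bar f-f^*\|\le C\epsilon$.

For small $c_2$, both hypotheses of Lemma B.2(ii) hold; the second follows from $e^{-\Lambda(T)}\le c_2$. Hence $f_0-w_{\bar f}\in\mathcal B(R/2)$. Its $L^2(\Omega)$ projection $h^*$ onto $\mathcal N(R)$ satisfies
$$\|h^*-f_0+w_{\bar f}\|\le C\epsilon.\tag{10}$$
Lemma B.2(iii) with $f=f_0$ gives $\|w_{\bar f}\|\le C(\sqrt D+\epsilon)$. Therefore $\|f^*-h^*\|\le C(\sqrt D+\epsilon)$.

Define $\xi=-2G[f^*,f^*-h^*]$. The bounds on $\xi$ follow from (7). None of these choices uses the sample, and they are measurable if ties are resolved by least parameter norm.

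**Step 2: approximate stationarity.** Projected gradient flow is the subgradient flow of the convex empirical loss plus the indicator of the ball. For such a flow, the right derivative satisfies $|\dot\theta(\tau)|\le|\theta(0)-\theta^\circ|/\tau$ for any minimizer $\theta^\circ$ (Brézis, 1973, Théorème 3.2).

The loss gradient equals $-\dot\theta$ minus a vector in the outward normal cone. Its inner product with $\theta(\tau)-\theta'$ is therefore at most $2R^2/\tau$ whenever $|\theta'|\le R$. By (6),
$$\langle\hat f-f_p,\hat f-h\rangle_p\le-\nu G[\hat f,\hat f-h]+R^2/\tau\qquad\text{for all }h\in\mathcal N(R).\tag{11}$$

**Step 3: localization.** Work on the event of Lemma A.6. The projection property gives $\langle f^*-f_p,\hat f-f^*\rangle_p\ge0$. Taking $h=f^*$ in (11) and using (7),
$$\|\hat f-f^*\|_p^2\le\langle\hat f-f_p,\hat f-f^*\rangle_p\le C\epsilon\,(\|\hat f-f^*\|+\epsilon).$$
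Thus $\|\hat f-f^*\|\le C\epsilon$, and so $\|\hat f-\bar f\|\le C\epsilon$. Lemma B.2(iii) and (10) yield $\|h^*-f_0+w_{\hat f}\|\le C\epsilon$.

**Step 4: conclusion.** By Young's inequality,
$$2\langle\hat f-f_p,\hat f-f_0+w_{\hat f}\rangle_p\le2\langle\hat f-f_p,\hat f-h^*\rangle_p+\|\hat f-f_p\|_p^2+C\epsilon^2 .$$
The squared residual cancels the negative term in Lemma B.1. Applying (11) with $h=h^*$ gives
$$KL(q_{\hat f}\|p_0)\le D-2\nu G[\hat f,\hat f-h^*]+C\epsilon^2 .$$
By (7), the difference $G[\hat f,\hat f-h^*]-G[f^*,f^*-h^*]$ has $L^2$ norm at most $C\epsilon$. By Lemma A.6, replacing the first function by the second costs at most $C\epsilon^2$. ∎

**Proof of Theorem 4.1.** Let $M$ be the strictly lower triangular matrix with $M_{k,l}=\beta_k^{l+1}$ for $0\le l<k\le i$. Then $A=(I-M)^{-1}$, so
$$E_k=\epsilon_k^2+\sum_{l<k}M_{k,l}E_l.$$
The entry $A_{j,k}$ is the total weight of decreasing paths from $j$ to $k$. Concatenating paths gives $A_{j,k}A_{k,l}\le A_{j,l}$, and hence
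$$A_{j,k}E_k\le E_j.\tag{12}$$
Put $D_k=KL(p_{\theta_{k+1}}\|p_0)$ and $\bar D_k=KL(p_k\|p_0)$. Convexity gives $\bar D_k\le\sum_{l<k}M_{k,l}D_l$.

Let $C_*\ge1$ be a constant to be chosen, and set $c_0=c_2/(C_*+1)$. Call generation $k$ *regular* if its features are good and $\bar D_k\le C_*E_k$. This is determined before its sample is drawn. For a regular generation, let $\xi_k$ be the function from Proposition B.3. Otherwise let $\xi_k=0$.

Fix $j\le i$. Revealing the samples one at a time makes
$$Z_j=\sum_{k\le j}A_{j,k}\,\nu_k\xi_k$$
a sum of martingale differences. Since $u/n_k\le\epsilon_k^2$, each difference is bounded by $CA_{j,k}/n_k\le CE_j/u$. By (12), the predictable variance is at most
$$CC_*\sum_{k\le j}\frac{A_{j,k}^2E_k}{n_k}\le CC_*E_j\sum_{k\le j}\frac{A_{j,k}}{n_k}\le\frac{CC_*E_j^2}u .$$

Freedman's (1975) inequality bounds a martingale with increments at most $B$ and predictable variance at most $V$ by $\sqrt{2Vu}+2Bu/3$, with probability at least $1-e^{-u}$. Thus $Z_j\le C\sqrt{C_*}\,E_j$, where $C$ does not depend on $C_*$.

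With probability at least $1-3(i+1)e^{-u}=1-\delta$, all features are good, all these martingale bounds hold, and the conclusion of Proposition B.3 holds in every regular generation. On this event we prove $D_j\le C_*E_j$ by induction.

Suppose the claim holds for all indices below $j$. Then $\bar D_k\le C_*\sum_{l<k}M_{k,l}E_l\le C_*E_k$ for every $k\le j$. These generations are regular, so
$$D_k-\sum_{l<k}M_{k,l}D_l\le\nu_k\xi_k+C\epsilon_k^2\qquad(k\le j).$$
Multiply by $A_{j,k}\ge0$ and sum over $k$ to obtain
$$D_j\le Z_j+CE_j\le C(\sqrt{C_*}+1)E_j.$$
This is at most $C_*E_j$ once $C_*=C_*(d,R)$ is large enough. Pinsker's inequality gives the TV bound. ∎

## Appendix C. Proof of Corollary 4.4

The hypotheses give $\epsilon_k^2\lesssim n^{-\gamma}$, so $\max_jE_j\lesssim Ln^{-\gamma}$. If $\max_jE_j\le c_0$, apply Theorem 4.1. Otherwise $Ln^{-\gamma}\gtrsim1$, and the claim follows from $TV\le1$.

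It remains to evaluate $L$ for the table.

- In the full synthetic cycle, $A_{j,k}=1$, so $L=i+1$.
- If $\alpha_k\ge\alpha$ for all $k$, the row sums of $M$ are at most $1-\alpha$, so $L\le1/\alpha$.
- In the balanced cycle, downward induction on $k<j$ gives
$$A_{j,k}=\frac1{j+1}+\sum_{l=k+1}^{j-1}\frac1{(l+1)(l+2)}=\frac1{k+2}.$$
Hence $L=\sum_{l=1}^{i+1}1/l$. ∎

The balanced-cycle corollary of Fu et al. prints smaller coefficients, which do not satisfy the recursion in their main theorem. For example, it gives $3/8$ where $A_{3,0}=1/2$. Our table uses the recursion.

## Appendix D. Proof of Theorem 5.1

For each $\varphi\in\Phi$, fix a closed interval $I_\varphi$ that contains $\int\varphi p_0$ and whose endpoints are consecutive multiples of $\eta$. Call $\tilde p$ *admissible* if $\hat\mu_\varphi\in I_\varphi$ for all $\varphi$.

**Step 1: admissible estimates are regular.** We have $\|p_0\|_{H^b}\le C$, $2b=d+5$ and $|\Phi|\le(2K+1)^d$. Every admissible $\tilde p$ therefore satisfies
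$$\|\tilde p-\Pi_Kp_0\|_{H^b}^2\lesssim K^{2d+5}\eta^2\le1,$$
$$\|\tilde p-p_0\|_\infty\lesssim K^d\eta+K^{-5/2}\lesssim\eta^{5/(2d+5)},$$
$$\|\tilde p-p_0\|_{L^2}^2\lesssim K^d\eta^2+K^{-(d+5)}\lesssim\eta^{2\gamma}.\tag{13}$$
These constants do not depend on $C_1$. For small $\eta_0$, it follows that $\tilde p\ge\frac12\min p_0$, so the replacement by $1$ is not triggered. By Lemma A.5(ii), we can fix $R'=R'(d,R)$ such that $\|f_{\tilde p}\|_{\mathcal H}\le R'/4$ for every admissible $\tilde p$.

**Step 2: the network reproduces an admissible estimate.** With good features, some $h\in\mathcal N(R')$ is within $C\sqrt\lambda$ of $f_{\tilde p}$. The loss is integrated against $\tilde p$, so (11) holds without a sampling term:
$$\langle\hat f-f_{\tilde p},\hat f-h\rangle_{\tilde p}\le R'^2/\tau.$$
Hence $\|\hat f-f_{\tilde p}\|^2\lesssim\lambda+1/\tau$. Apply Lemma A.3 with $(\tilde p,R')$ in place of $(p_0,R)$, followed by Pinsker's inequality. Since $m,\tau,e^{\Lambda(T)}\ge n$,
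$$TV(q_{\hat f},\tilde p)\le C_2\sqrt{(u+\log n)/n},$$
with $C_2$ independent of $C_1$. Taking $C_1\ge10C_2$ gives
$$TV(q_{\hat f},\tilde p)\le\eta/10.\tag{14}$$

**Step 3: every estimate is admissible.** Conditionally on the past, Hoeffding's inequality shows that the sample mean of $\varphi$ differs from $\int\varphi p_k$ by more than $\eta/5$ with probability at most $2e^{-n\eta^2/50}$. There are at most $3^dn(i+1)$ pairs $(\varphi,k)$. For large $C_1$, with probability at least $1-\delta$, no such deviation occurs and all features are good.

On this event, suppose that all estimates before generation $k$ are admissible. By (14), $\int\varphi p_{\theta_j}$ is within $\eta/5$ of $I_\varphi$ for $1\le j\le k$. By convexity, so is $\int\varphi p_k$. The sample mean is then within $2\eta/5<\eta/2$ of $I_\varphi$, and so it rounds to an endpoint of $I_\varphi$. Thus the estimate at generation $k$ is admissible. This argument also covers $k=0$.

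Finally, (13) and (14) give $TV(p_{\theta_{k+1}},p_0)\le\eta/10+C\eta^\gamma\lesssim\eta^\gamma$ for all $k\le i$. ∎

## Appendix E. Proof of Proposition 5.2

Run the loops for the two real distributions with the same internal randomness. In each generation $1,\dots,i$, both training densities are at least $\kappa_0$. The two samples can therefore be coupled to coincide with conditional probability at least $\kappa_0^n$. Once they coincide, the models coincide, and we keep the loops identical thereafter.

The final models thus differ with probability at most $(1-\kappa_0^n)^i\le e^{-i\kappa_0^n}$. On the other hand, both are $\varepsilon$-accurate with probability at least $1/2$, and in that case they must differ. Hence $i\kappa_0^n\le\log2<1$, which gives the claim. ∎
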